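# The Price of Beating 1−1/e in Bandit Multi-linear DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the ratio $1-1/e$ can be improved in bandit maximization of monotone multi-linear DR-submodular functions, a problem introduced by Wan et al. (2023). These rewards are polynomials, and the answer depends on their total degree. For rewards of degree $r$ in $d$ variables and long horizons, we prove that the minimax $(1-1/e+\varepsilon)$-regret is
$$d^{\Theta(r\sqrt\varepsilon)}$$
whenever $C(\log r/r)^2\le\varepsilon\le1/3$ and $d\ge r^{32}$, where $C$ is an absolute constant. The hard instance is a single function with exact feedback, and it remains hard under arbitrary linear queries. The matching upper bound is information-theoretic and holds for adversarial rewards on every convex domain containing the origin. We obtain the same tight exponent for submodular bandits with a partition matroid constraint, for bandit sequential submodular maximization, and for offline maximization over a matroid with value queries.

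## 1 Introduction

In a submodular bandit, a learner repeatedly chooses a feasible action and observes only its reward. The rewards have diminishing returns, and the learner competes with a fraction $\alpha$ of the best fixed action. For monotone rewards the usual choice is $\alpha=1-1/e$.

Streeter and Golovin (2008) obtained sublinear regret at this ratio for cardinality constraints, and Streeter et al. (2009) did so for assignments. Wan et al. (2023) introduced the class of monotone multi-linear DR-submodular rewards. They gave $\widetilde O(T^{2/3})$ regret for this class and applied it to partition matroids and sequential submodular maximization. Wan and Zhang (2026) and Quinn and Aggarwal (2026) reached the rate $T^{2/3}$ for all matroids. Nikolaou and Terzi (2026) obtained a $\sqrt T$ rate for cardinality constraints.

The ratio itself is justified by the exponential query lower bound of Nemhauser and Wolsey (1978). However, the rewards of Wan et al. are polynomials, and that bound fails once their total degree is at most $r$. Such a reward is a linear function of $O(d^r)$ monomials, so a linear bandit algorithm (Bubeck et al., 2012) reaches ratio $1$ with regret $d^{O(r)}\widetilde O(\sqrt T)$. The exponent of $d$ is therefore $O(1)$ at ratio $1-1/e$ and $O(r)$ at ratio $1$.

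In this paper we determine the exponent between these two ends: at ratio $1-1/e+\varepsilon$ it is $\Theta(r\sqrt\varepsilon)$. Roughly, to gain $\varepsilon$ a learner must recognize an $\varepsilon$-fraction of an optimal solution. A degree-$r$ polynomial that is bounded on $[0,1]$ behaves on $[0,\varepsilon]$ like a polynomial of degree about $r\sqrt\varepsilon$. This smaller degree sets the cost of learning.

The standard lower-bound method does not apply here. The symmetry gap technique (Vondrák, 2013) makes a planted function agree exactly with a symmetric function on almost all sets. Two different multi-linear polynomials of degree at most $r$ disagree on at least a $2^{-r}$ fraction of all sets, however large $d$ is (Nisan and Szegedy, 1994). We instead make the two functions agree to order $\Omega(r\sqrt\varepsilon)$ at the balanced sets. We then hide the remaining difference under a small random polynomial, which is part of the reward and preserves its degree, monotonicity and submodularity.

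**More related works.** For coverage functions in which each point lies in at most $r$ sets, Ageev and Sviridenko (2004) obtain the ratio $1-(1-1/r)^r$. Du (2026) obtains this factor, relative to a concave relaxation, for monotone sums of submodular terms of arity $r$. Both classes consist of special degree-$r$ functions. Filmus et al. (2025) quantify the gain over $1-1/e$ when the budget is a constant fraction of the ground set.

On the bandit side, Chen et al. (2021) determine the exact regret for a polynomial link applied to an additive reward. Tajdini et al. (2024) prove lower bounds for a greedy benchmark. Quinn and Aggarwal (2026) treat non-monotone low-degree rewards, at ratios up to $1/2$. For general monotone rewards of degree $r$, we know of no earlier trade-off between the ratio and the exponent of the dimension.

**Remark on the stochastic setting.** The linear-regret part of our lower bound repeats one function and gives exact feedback, so it also holds for stochastic bandits. Our upper bound allows any unbiased feedback in $[0,1]$, so it holds there too.

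### 1.1 Bandit Optimization Model

**Assumption 1.1.** The action set $\mathcal K\subseteq[0,1]^d$ is compact, convex and contains $0$, and $d\ge2$.

**Definition 1.2 (Rewards of degree $r$).** A polynomial $f$ is *monotone* if all its first partial derivatives are nonnegative on $[0,1]^d$. It is *DR-submodular* if all its second partial derivatives are nonpositive there. It is *multi-linear* if it has degree at most one in each variable. The class $\mathcal F_r$ consists of the polynomials with these three properties, total degree at most $r$, $f(0)=0$, and $f\le1$ on $\mathcal K$.

The multi-linear extension of a set function $g$ is $x\mapsto\mathbb E_{S\sim x}\,g(S)$, where $S$ contains each element $e$ independently with probability $x_e$. The *degree* of $g$ is the total degree of this extension. If $g$ is monotone and submodular, its extension is monotone and DR-submodular (Calinescu et al., 2011). All our set functions vanish on $\emptyset$.

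An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F_r$. In round $t$ the learner plays $y_t\in\mathcal K$ and observes $f_t(y_t)$. Its $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha\max_{y\in\mathcal K}\sum_{t=1}^Tf_t(y)-\mathbb E\sum_{t=1}^Tf_t(y_t).$$
The minimax regret is
$$\mathcal R^*_\alpha(d,r,T)=\sup_{\mathcal K}\ \inf_{\text{learner}}\ \sup_{f_1,\dots,f_T\in\mathcal F_r}\mathcal R_\alpha(T).$$
From now on $\alpha=1-1/e+\varepsilon$ with $0<\varepsilon\le1/3$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute. Our bounds match in the following range, where $C$ is a sufficiently large absolute constant.

**Assumption 1.3.** $r\ge2$, $\ C(\log r/r)^2\le\varepsilon\le1/3$, and $d\ge r^{32}$.

### 1.2 Our Results

**Theorem 1.4.** There are absolute constants $c,c'>0$ such that, under Assumption 1.3 and for every $T$,
$$\frac\varepsilon4\min\{T,\ d^{\,cr\sqrt\varepsilon}\}\ \le\ \mathcal R^*_\alpha(d,r,T)\ \le\ d^{\,c'r\sqrt\varepsilon}.$$
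In particular, $\mathcal R^*_\alpha(d,r,T)=d^{\Theta(r\sqrt\varepsilon)}$ for all $T\ge d^{\,cr\sqrt\varepsilon}$.

In other words, a regret budget of $d^p$ buys the ratio $1-1/e+\Theta(p^2/r^2)$, for $\log r\lesssim p\lesssim r$. Table 1 also lists the discrete results, with $n$ the size of the ground set and $k$ the rank.

**Table 1.** Bounds for rewards of degree $r$.

| Problem | This paper, at ratio $1-1/e+\varepsilon$ | Earlier bounds |
|---|---|---|
| Multi-linear DR-submodular bandit | Regret $d^{\Theta(r\sqrt\varepsilon)}$ (Theorem 1.4) | $\mathrm{poly}(d)\,\widetilde O(T^{2/3})$ at $1-1/e$ (Wan et al., 2023); $d^{O(r)}\widetilde O(\sqrt T)$ at ratio $1$ |
| Partition matroid bandit | Regret $n^{\Theta(r\sqrt\varepsilon)}$ (Corollary 5.2) | $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ at $1-1/e$ (Wan and Zhang, 2026) |
| Sequential submodular bandit | Regret $n^{\Theta(r\sqrt\varepsilon)}$ (Corollary 5.3) | $\mathrm{poly}(n)\,\widetilde O(T^{2/3})$ at $1-1/e$ (Wan et al., 2023) |
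| Offline maximization over a matroid | $n^{\Theta(r\sqrt\varepsilon)}$ value queries (Corollary 5.4) | $O(n^r)$ queries at ratio $1$, by interpolation |

Our contributions are the following.

- We construct monotone submodular functions of degree $r$ on which the ratio $1-1/e+\varepsilon$ needs $d^{\Omega(r\sqrt\varepsilon)}$ queries. A query may be any linear functional of the reward, such as a value at an infeasible point or a partial derivative of any order.
- We give a learner with regret $d^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$ at every horizon. It plays one feasible action per round.
- We transfer both bounds to the two discrete problems of Wan et al. (2023) and to the value oracle model.

The learner uses exponential time. Its purpose is to show that the exponent in the lower bound is the right one. We have not optimized any constants.

## 2 Preliminary

### 2.1 Polynomial Approximation

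We use two published results.

**Theorem 2.1 (The Markov brothers' inequality; see Rivlin, 1990).** Let $H$ be a polynomial of degree at most $r$, and let $\|\cdot\|$ be the maximum norm on an interval of length $\ell$. For every $j\ge1$,
$$\frac{\|H^{(j)}\|}{j!}\le\frac{(4r^2/\ell)^j}{(2j)!}\,\|H\|.$$
In particular, $\|H'\|\le(2r^2/\ell)\|H\|$.

This form follows by rescaling from the usual bound $\|H^{(j)}\|\le\|H\|\prod_{i=0}^{j-1}\frac{r^2-i^2}{2i+1}$ on $[-1,1]$.

**Theorem 2.2 (Sachdeva and Vishnoi, 2014).** For $L>0$ and $0<\rho\le1/2$, some polynomial of degree $O\big(\sqrt{\max\{L,\log(1/\rho)\}\log(1/\rho)}\big)$ is within $\rho$ of $e^{-s}$ on $[0,L]$.

### 2.2 Adaptive Gaussian Measurements

The next lemma is a standard relative entropy argument. Similar arguments appear in adaptive sensing (Arias-Castro et al., 2013) and in query lower bounds for planted Gaussian models (Simchowitz et al., 2018).

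**Lemma 2.3.** Let $\theta$ be a finitely supported random vector with $\mathbb E\langle\theta,u\rangle^2\le\lambda\|u\|^2$ for all $u$. Let $Z$ be an independent standard Gaussian vector, and let $\nu>0$. A randomized algorithm makes $Q$ adaptive, exact measurements $\langle u_t,X\rangle$ of a vector $X$. Then the joint laws of $\theta$ and the output under $X=\theta+\nu Z$ and under $X=\nu Z$ are within total variation distance $\sqrt{Q\lambda}/(2\nu)$.

### 2.3 Exponential Weights and Barycentric Spanners

**Lemma 2.4 (Exponential weights; see Auer et al., 2002).** Let $V$ be a finite set, $\eta>0$, and $p_t:V\to[-1/\eta,1/\eta]$. Let $\pi_t(v)\propto\exp(\eta\sum_{t'<t}p_{t'}(v))$. For every $v\in V$,
$$\sum_tp_t(v)-\sum_t\langle\pi_t,p_t\rangle\le\frac{\log|V|}\eta+\eta\sum_t\|p_t\|_\infty^2.$$

**Lemma 2.5 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** For a finite nonempty $V\subset\mathbb R^d$ and $q\ge1$, there are $M\le(d+1)^q$ points $a_1,\dots,a_M\in V$ and functions $w_l:V\to[-1,1]$ such that
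$$p(v)=\sum_{l=1}^Mw_l(v)\,p(a_l)$$
for every $v\in V$ and every polynomial $p$ of degree at most $q$.

Appendix A contains short proofs of Lemmas 2.3–2.5.

## 3 Lower Bound for Bandit Multi-linear DR-Submodular Maximization

We plant a set $O$ of $k$ elements among $kL$ elements. Before the random perturbation is added, the reward of a set $S$ depends only on
$$s=|S|/k\in[0,L],\qquad b=|S\cap O|/k\in[0,1].$$
A set chosen without knowledge of $O$ has $b\approx s/L$. Adding an element outside $O$ corresponds to the derivative $\partial_0=\partial_s$, and adding an element of $O$ corresponds to $\partial_1=\partial_s+\partial_b$. All proofs for this section are in Appendix B.

We start from the classical hard function $1-(1-b)e^{-(s-b)}$. The first lemma replaces it by a polynomial that agrees with a function of $s$ alone, to high order, along the line $b=s/L$. Accuracy $1/m^2$ costs only a factor $m$ in the degree, and this is the source of the square root.

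**Lemma 3.1.** There are absolute constants $C_1,C_2\ge100$ with the following property. Let $m\ge10$ and $N\ge C_1\log m$ be integers, and put
$$L=2^{13}m^2N,\qquad\zeta=\frac1{2m^2(L+1)}.$$
There are polynomials $\Phi_0(s)$ and $\Gamma(s,b)$ of total degree at most $C_2mN$ such that, with $\Phi=\Phi_0+\Gamma$, the following hold on $[0,L]\times[0,1]$.

1. $\Gamma$ is divisible by $(b-s/L)^{2N}$, and $|\Gamma|\le4$.
2. $\partial_i\Phi\ge\zeta$ and $\partial_i\partial_j\Phi\le-\zeta$ for $i,j\in\{0,1\}$.
3. $\Phi_0$ is increasing and concave, $\Phi_0(0)=0$, and $\Phi_0(1)\le1-1/e+2/m^2$.
4. $\Phi(1,1)\ge1-9/m^2$, and $\Phi(s,b)\le1+(1+s)/m^2$.

Now let Assumption 1.3 hold, and set
$$m=\lceil6/\sqrt\varepsilon\rceil,\qquad N=\lfloor r/(C_2m)\rfloor,\qquad k=\lfloor d/L\rfloor.$$
Since $r\sqrt\varepsilon\ge\sqrt C\log r$ and $C$ is large, we have
$$10\le m\le\frac7{\sqrt\varepsilon}\le r,\qquad N\ge\frac{r\sqrt\varepsilon}{14C_2}\ge C_1\log m,\qquad L\le r^2,\qquad k\ge\frac d{2r^2}.\tag{1}$$
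So Lemma 3.1 applies and gives polynomials of degree at most $r$. Also $N\ge200$ and $r\ge100$.

Choose disjoint sets $G_1,\dots,G_k\subseteq[d]$ of size $L$, and let $G$ be their union. The reward will ignore the elements outside $G$. Let $O=\{o_1,\dots,o_k\}$, where the $o_i\in G_i$ are independent and uniform.

The next lemma writes $\Gamma$ as a linear function of features that do not depend on $O$. Its coefficient vector has a very small second moment in every fixed direction.

**Lemma 3.2.** There are vectors $\varphi(S)$, for $S\subseteq G$, and $\theta_O$ in a finite-dimensional Euclidean space such that:

1. $\Gamma(s,b)=\langle\theta_O,\varphi(S)\rangle$ for all $S$ and $O$.
2. $\varphi(\emptyset)=0$, $\|\varphi(S)\|^2\le r$, and each coordinate of $\varphi$ has degree at most $r$.
3. $\mathbb E_O\langle\theta_O,u\rangle^2\le32\,d^{-N/2}\|u\|^2$ for all $u$.

Draw an independent standard Gaussian vector $Z$ in this space, and define
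$$g(S)=\Phi_0(|S|/k)+\langle\theta_O+d^{-5}Z,\ \varphi(S)\rangle.\tag{2}$$
Extend $g$ to subsets of $[d]$ by $g(S)=g(S\cap G)$, and let $F$ be its multi-linear extension. Put
$$\mathcal K_0=\Big\{x\in[0,1]^d:\sum_{e\in G}x_e\le k\Big\}.$$
Let $\mathcal E$ be the event that $|d^{-5}\langle Z,\varphi(S)\rangle|\le d^{-3}$ for all $S\subseteq G$.

**Lemma 3.3.** $\Pr[\mathcal E]\ge1-e^{-d}$. On $\mathcal E$, the function $g$ is monotone and submodular, has degree at most $r$, and satisfies $g(\emptyset)=0$ and $g(O)\ge1-10/m^2$. Moreover, $F\le2$ on $\mathcal K_0$.

Thus $F/2\in\mathcal F_r$ on $\mathcal E$. Every unit vector is feasible, so the partial derivatives of $F/2$ lie in $[0,1]$. Its Lipschitz constant and the diameter of $\mathcal K_0$ are therefore at most $\sqrt d$.

A *linear query* specifies real numbers $(\beta_S)$ and receives $\sum_S\beta_Sg(S)$ exactly. Values and partial derivatives of $F$ are linear queries.

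**Lemma 3.4.** If a randomized algorithm makes at most $d^{N/4}$ adaptive linear queries and outputs $x\in\mathcal K_0$, then
$$\mathbb E[F(x)\mid\mathcal E]\le1-1/e+3/m^2.$$

Applying Lemma 3.4 to each round gives the lower bound.

**Theorem 3.5.** There is an absolute constant $c>0$ such that, under Assumption 1.3, every learner on $\mathcal K_0$ has
$$\mathcal R_\alpha(T)\ge\frac\varepsilon4\min\{T,\ d^{\,cr\sqrt\varepsilon}\}$$
for some $f_1,\dots,f_T\in\mathcal F_r$. If $T\le d^{\,cr\sqrt\varepsilon}$, all the $f_t$ can be taken equal.

## 4 A Matching Upper Bound

Our algorithm `TaylorGreedy` runs continuous greedy with steps of length up to $\Theta(\varepsilon)$. Each step has its own learner, as in the meta-action method (Streeter and Golovin, 2008; Chen et al., 2018). If each step maximizes its true gain instead of the linearized gain, the ratio improves by $\Theta(\varepsilon)$. We show that the true gain is close to a polynomial of degree about $r\sqrt\varepsilon$ in the direction of the step, and that this polynomial has an unbiased one-point estimator. All proofs for this section are in Appendix C.

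We state the required properties in a form that also covers Section 5.

**Definition 4.1.** Let $V\subseteq\mathcal K$ be finite and nonempty. A polynomial $f$ with $f(0)=0$ and $0\le f\le1$ on $\mathcal K$ is *$(r,V)$-admissible* if the following hold for all $\tau\in(0,1]$, $x\in(1-\tau)\mathcal K$ and $v\in V$.

- **(A1)** The polynomial $z\mapsto f(x+z\tau v)$ has degree at most $r$, and is nondecreasing and concave on $[0,1]$.
- **(A2)** $f(x+\tau v)-f(x)\ge\tau\,(f(v)-f(x))$.

Set $\gamma=\varepsilon/100$ and $\delta=\min\{1,20\varepsilon\}$.

**Lemma 4.2.** There is a set $V\subseteq\mathcal K$ with $|V|\le\lceil d/\gamma\rceil^d$ such that every $f\in\mathcal F_r$ is $(r,V)$-admissible. Moreover, for each $y\in\mathcal K$ there is $v\in V$ with $f(v)\ge(1-\gamma)f(y)$ for all $f\in\mathcal F_r$.

Let $q$ be the least positive integer with
$$q\ge6r\sqrt\delta\qquad\text{and}\qquad(3r\sqrt\delta/q)^{2q}\le\delta\gamma.\tag{3}$$
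The first condition makes the left side of the second at most $4^{-q}$. Hence $q=O(r\sqrt\varepsilon+\log(1/\varepsilon))$. For a univariate polynomial $H$, define the truncated gain
$$\Lambda(H)=\sum_{i=1}^q\frac{H^{(i)}(0)}{i!}\,\delta^i.$$

**Lemma 4.3.**

1. If $H$ has degree at most $r$ and is nondecreasing and concave on $[0,1]$, then
$$|\Lambda(H)-(H(\delta)-H(0))|\le\gamma\,(H(\delta)-H(0)).$$
2. There is a finitely supported random pair $(z,\xi)\in[0,1]\times\{-3,3\}$ such that $\Lambda(H)=\mathbb E[\xi H(z)]$ for every $H$ of degree at most $r$.

Part 2 is a higher-order version of the observation of Wan et al. (2023) that a derivative of a multi-linear function is a combination of its values. Exact unbiasedness matters here, because Lemma 2.5 could multiply any bias by $M$.

Take $M$, $a_l$ and $w_l$ from Lemma 2.5. Let $J=\lceil\delta^{-1}\log(1/\gamma)\rceil$ if $\delta<1$, and $J=1$ if $\delta=1$. Set
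$$\tau_1=1,\qquad\tau_{j+1}=(1-\delta)\tau_j,\qquad B=3JM/\gamma,\qquad\eta=\gamma/(JB^2).$$

> **Algorithm 1: `TaylorGreedy`.** In each round $t$:
>
> 1. For $j=1,\dots,J$, independently draw $v_t^j\in V$ from $\pi_t^j(v)\propto\exp\big(\eta\sum_{t'<t}\hat p_{t'}^{\,j}(v)\big)$.
> 2. Put $x_t^0=0$ and $x_t^j=x_t^{j-1}+\delta\tau_jv_t^j$. Initialize $\hat p_t^{\,j}\equiv0$ for all $j$.
> 3. With probability $1-\gamma$, play $x_t^J$.
> 4. Otherwise, independently draw $j\in[J]$ and $l\in[M]$ uniformly, and $(z,\xi)$ as in Lemma 4.3. Play $x_t^{j-1}+z\tau_ja_l$, observe $Y_t$, and set
> $$\hat p_t^{\,j}(v)=\frac{JM}\gamma\,w_l(v)\,\xi\,Y_t\qquad(v\in V).$$

Every play is feasible, because $x_t^{j-1}\in(1-\tau_j)\mathcal K$ and $\mathcal K$ is convex and contains $0$.

**Lemma 4.4.** Let $f_1,\dots,f_T$ be $(r,V)$-admissible. Suppose that the feedback $Y_t\in[0,1]$ has mean $f_t(y_t)$, given the past and the draws of Algorithm 1 in round $t$. Then
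$$\mathbb E\sum_tf_t(y_t)\ge(\alpha+5\gamma)\max_{v\in V}\sum_tf_t(v)-R_0,\qquad R_0=\frac{9J^4M^2\log|V|}{\gamma^3}.$$

The additive term does not grow with $T$, because the second moment of the estimator is charged to the learner's own reward. This step follows Auer et al. (2002) and Quinn and Aggarwal (2026).

**Theorem 4.5.** Under Assumption 1.1, for all $r$, $T$ and $0<\varepsilon\le1/3$, `TaylorGreedy` has
$$\mathcal R_\alpha(T)\le d^{\,O(r\sqrt\varepsilon+\log(1/\varepsilon))}$$
on rewards in $\mathcal F_r$.

Under Assumption 1.3 we have $\log(1/\varepsilon)\le2\log r\le2r\sqrt\varepsilon$, as well as $\varepsilon/4\ge1/d$ and $cr\sqrt\varepsilon\ge2$. So Theorems 3.5 and 4.5 prove Theorem 1.4.

The proof of Theorem 4.5 does not use multi-linearity, while the hard rewards are multi-linear. The exponent is therefore the same for all monotone DR-submodular polynomials of degree $r$. The two proofs also locate the gain that is available with a fixed polynomial in $d$.

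**Corollary 4.6.** If $2\le r\le d$, $0<\kappa\le1$ and $\varepsilon=r^{-2-\kappa}$, then $\mathcal R^*_\alpha(d,r,T)\le d^{O(1/\kappa)}$. In contrast, for $\varepsilon=C(\log r/r)^2$ there are no constants $p,\beta>0$ and function $A$ with $\mathcal R^*_\alpha(d,r,T)\le A(r)\,d^pT^{1-\beta}$ for all large $r$ and all $d,T$.

## 5 Applications to Submodular Full-Bandit

In this section $n$ is the size of the ground set. Each lower bound requires Assumption 1.3 with $d=n-1$, and $c$ denotes a possibly smaller absolute constant. Each upper bound holds for all $r$, $n\ge2$ and $0<\varepsilon\le1/3$. The proofs are in Appendix D.

### 5.1 Reduction Framework

We use the extension to a product of simplexes due to Wan et al. (2023). Both of their applications are cases of the following *slot bandit*.

There are at most $n$ slots, and slot $i$ has a set $A_i$ of allowed elements. An action puts at most one allowed element in each slot. A reward takes values in $[0,1]$ and is a sum of terms of the form
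$$g(\{\text{elements in the slots of }I\}),$$
where $I$ is a set of slots and $g$ is monotone and submodular of degree at most $r$.

Let $\mathcal K=\{x\ge0:\sum_{e\in A_i}x_{i,e}\le1\text{ for all }i\}$. Given $x\in\mathcal K$, each slot $i$ independently receives $e$ with probability $x_{i,e}$, and otherwise stays empty. The extension $f(x)$ is the expected reward of this random action.

The extension can have degree much larger than $r$, since one element may be offered to many slots. It does have degree at most $r$ in the directions we need. Let $V$ be the set of $0/1$ points of $\mathcal K$ that use no element twice.

**Lemma 5.1.** The extension of every slot reward is $(r,V)$-admissible. Consequently, every slot bandit has a learner with $\mathcal R_\alpha(T)\le n^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$.

### 5.2 Partition Matroid Constraint

Here the ground set is divided into parts, each with a capacity. The learner must always play a set that respects all capacities.

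**Corollary 5.2.** For monotone submodular rewards of degree at most $r$ with feasible values in $[0,1]$, every partition matroid admits $\alpha$-regret $n^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$. The minimax $\alpha$-regret is at least $\frac\varepsilon4\min\{T,n^{cr\sqrt\varepsilon}\}$ for some cardinality constraint, and also for some partition matroid with unit capacities.

### 5.3 Sequential Submodular Maximization

In this problem (Niazadeh et al., 2021), an action is a list $(e_1,\dots,e_n)$. Its reward is $\sum_ig_i(\{e_1,\dots,e_i\})\in[0,1]$, where each $g_i$ is monotone and submodular. We use the model of Wan et al. (2023), which allows repetitions and has a dummy element of zero marginal value.

**Corollary 5.3.** If every $g_i$ has degree at most $r$, the minimax $\alpha$-regret is at most $n^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$ and at least $\frac\varepsilon4\min\{T,n^{cr\sqrt\varepsilon}\}$.

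### 5.4 Offline Maximization with Value Queries

Finally, we obtain a bounded-degree counterpart of the theorem of Nemhauser and Wolsey (1978). Here any set may be queried.

**Corollary 5.4.** For a monotone submodular function of degree at most $r$ and any matroid, $n^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$ value queries suffice for an expected approximation ratio of $1-1/e+\varepsilon$. This ratio requires $n^{\Omega(r\sqrt\varepsilon)}$ queries, even under a cardinality constraint.

## 6 Conclusion

For monotone multi-linear DR-submodular rewards of degree $r$, improving the ratio $1-1/e$ by $\varepsilon$ costs $d^{\Theta(r\sqrt\varepsilon)}$ in regret. The same exponent holds for two discrete bandit problems and for exact value queries.

Three questions remain. First, our bounds do not match when $\varepsilon$ lies between $r^{-2-o(1)}$ and $C(\log r/r)^2$, or when $r$ is close to $d$. Second, we do not know how much of the trade-off can be achieved with running time $d^{O(r\sqrt\varepsilon)}$. Third, for general matroids our upper bound queries dependent sets, and it is open whether independent sets suffice.

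## Appendix A. Technical Lemmas

**Proof of Lemma 2.3.** By convexity of total variation, we may fix the algorithm's randomness. Replace each $u_t$ by its normalized component orthogonal to the earlier measurement vectors, or by $0$ if that component vanishes. The old and new transcripts determine each other.

Let $P_\theta$ be the law of the transcript for a fixed $\theta$. Given the earlier answers, the component of $Z$ orthogonal to $u_1,\dots,u_{t-1}$ is still standard Gaussian. So when $u_t\ne0$, the next answer has law $\mathcal N(\langle u_t,\theta\rangle,\nu^2)$. The chain rule gives
$$\mathrm{KL}(P_0\,\|\,P_\theta)=\frac1{2\nu^2}\,\mathbb E_{P_0}\sum_{t=1}^Q\langle u_t,\theta\rangle^2.$$
Under $P_0$ the vectors $u_t$ do not depend on $\theta$. The average over $\theta$ is therefore at most $Q\lambda/(2\nu^2)$. This average is the relative entropy between the two joint laws of $\theta$ and the transcript. Pinsker's inequality finishes the proof. ∎

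**Proof of Lemma 2.4.** Let $W_t=\sum_v\exp(\eta\sum_{t'<t}p_{t'}(v))$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log(W_{t+1}/W_t)\le\eta\langle\pi_t,p_t\rangle+\eta^2\|p_t\|_\infty^2.$$
Sum over $t$, and use $W_1=|V|$ and $W_{T+1}\ge\exp(\eta\sum_tp_t(v))$. ∎

**Proof of Lemma 2.5.** The restrictions to $V$ of polynomials of degree at most $q$ form a space of dimension $M\le(d+1)^q$. Take a basis $p_1,\dots,p_M$ and choose $a_1,\dots,a_M\in V$ maximizing $|\det(p_i(a_l))|$. This maximum is positive. By Cramer's rule, each vector $(p_i(v))_i$ is a combination of the vectors $(p_i(a_l))_i$ with coefficients in $[-1,1]$. ∎

## Appendix B. Missing Proofs in Section 3

### B.1 Proof of Lemma 3.1

Write $\rho=2^{-N}$. The constants in $O(\cdot)$ below do not depend on $C_1\ge100$, which is fixed in Step 4.

**Step 1: two cutoffs.** Let $T_m$ be the Chebyshev polynomial of degree $m$, and put
$$u_m(t)=1-\frac{1-T_m(1-2t)}{2m^2t}.$$
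This is a polynomial of degree $m-1$. For $t=\sin^2\vartheta$ it equals $1-\big(\frac{\sin m\vartheta}{m\sin\vartheta}\big)^2$, which is one minus the normalized Fejér kernel. Hence $u_m(0)=0$ and $0\le u_m\le1$ on $[0,1]$. Moreover, for $0<t\le1$,
$$1-\frac1{m^2t}\le u_m(t)\le m^2t.\tag{4}$$
The lower bound uses $|\sin m\vartheta|\le1$. The upper bound follows from Theorem 2.1 applied to $u_m-1/2$.

We also use the standard amplification polynomial (see Buhrman et al., 2007),
$$A(z)=\sum_{j=N}^{2N}\binom{2N}jz^j(1-z)^{2N-j}.$$
It is divisible by $z^N$ and maps $[0,1]$ into $[0,1]$. A union bound over sets of $N$ trials gives $A(z)\le(4z)^N$ and $1-A(z)\le(4(1-z))^N$. So $A\le\rho$ on $[0,1/8]$ and $A\ge1-\rho$ on $[7/8,1]$.

Define
$$P(b)=A(u_m(b)),\qquad\chi(s,b)=A\Big(\big(u_{16m}(b)-u_{16m}(s/L)\big)^2\Big).$$
Both have degree $O(mN)$ and take values in $[0,1]$ on the rectangle. Since $b-s/L$ divides $u_{16m}(b)-u_{16m}(s/L)$, the polynomial $\chi$ is divisible by $(b-s/L)^{2N}$.

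Let $b_0=1/(8m^2)$. By (4),
$$P(b)\le\rho\ \text{ for }b\le b_0,\qquad P(b)\ge1-\rho\ \text{ for }b\ge8/m^2.\tag{5}$$
If $b\ge b_0$ and $s\le N$, then (4) gives $u_{16m}(b)\ge31/32$ and $u_{16m}(s/L)\le256m^2N/L=1/32$. As $(15/16)^2>7/8$,
$$\chi(s,b)\ge1-\rho\qquad\text{for }b\ge b_0,\ s\le N.\tag{6}$$

**Step 2: a smooth model.** Put
$$\Psi(b)=\int_0^b(b-t)e^{b-t}P(t)\,dt.$$
We have $0\le\Psi\le\int_0^1ze^z\,dz=1$, and $\Psi',\Psi''=O(1)$. By (5), $\Psi\le\rho$ on $[0,b_0]$. Let
$$h(b)=e^{-b}(1-\Psi(b))=e^{-b}-\int_0^b(b-t)e^{-t}P(t)\,dt.$$
Then $h(0)=1$, $h'(0)=-1$, and $h''(b)=e^{-b}(1-P(b))\in[0,e^{-b}]$. It follows that $h'(b)\le-e^{-b}<0$ and $h(b)\ge1-b\ge0$ on $[0,1]$. By (5),
$$h(1)=\int_0^1(1-t)h''(t)\,dt\le8/m^2+\rho.\tag{7}$$
Define
$$\Phi^*(s,b)=1-e^{-s}(1-\Psi(b))=1-e^{-(s-b)}h(b).$$
Its derivatives $\partial_0,\ \partial_1,\ \partial_0^2,\ \partial_0\partial_1,\ \partial_1^2$ equal $e^{-(s-b)}$ times $h,\ -h',\ -h,\ h',\ -h''$, respectively. Therefore
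$$\Phi^*\le1,\qquad\partial_i\Phi^*\ge0,\qquad\partial_i\partial_j\Phi^*\le0.\tag{8}$$

**Step 3: the polynomials.** By Theorem 2.2, some polynomial $E_2$ is within $\rho/L^2$ of $e^{-s}$ on $[0,L]$. Since $\log(L^2/\rho)=O(N)$, its degree is $O(\sqrt{LN})=O(mN)$. Let
$$E(s)=1-s+\int_0^s(s-t)E_2(t)\,dt.$$
Then $E(0)=1$. The function $E(s)-e^{-s}$ and its first two derivatives have absolute value at most $\rho$ on $[0,L]$.

Let $\kappa_N$ be the Taylor polynomial of degree $N$ of $\kappa(z)=ze^z$, and put
$$\widetilde\Psi(b)=\int_0^b\kappa_N(b-t)P(t)\,dt.$$
This is a polynomial of degree $O(mN)$. The function $\kappa-\kappa_N$ and its derivative vanish at $0$. So for $j\le2$ and $b\in[0,1]$,
$$\big|(\Psi-\widetilde\Psi)^{(j)}(b)\big|=\Big|\int_0^b(\kappa-\kappa_N)^{(j)}(b-t)P(t)\,dt\Big|\le\sum_{i>N}\frac{i^2}{(i-1)!}\le\rho.$$
Now define
$$\Phi_0(s)=1-E(s)+\zeta s(2L+2-s),\qquad\Gamma(s,b)=E(s)\,\widetilde\Psi(b)\,\chi(s,b).$$
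Their degrees are at most $C_2mN$ for an absolute constant $C_2\ge100$. Since $|E|,|\widetilde\Psi|\le2$, part 1 holds.

**Step 4: the error.** Let $\Delta=\Phi-\Phi^*-\zeta s(2L+2-s)$. Then
$$\Delta=\big[e^{-s}(1-\Psi)-E\,(1-\widetilde\Psi)\big]-E\,\widetilde\Psi\,(1-\chi).$$
By Step 3 and the product rule, the bracket and its partial derivatives up to order two are $O(\rho)$.

The last term is a polynomial, and at every point of the rectangle one of its three factors is small:

- If $s\ge N$, then $|E|\le e^{-N}+\rho\le2\rho$.
- If $b\le b_0$, then $|\widetilde\Psi|\le2\rho$.
- Otherwise, $1-\chi\le\rho$ by (6).

So this term has absolute value at most $4\rho$. Theorem 2.1, applied in one variable at a time, bounds its partial derivatives up to order two by $O((mN)^4\rho)$.

We have $1/\zeta=O(m^4N)$. When $C_1$ is large, $2^N$ exceeds any fixed multiple of $m^8N^5$ for all $N\ge C_1\log m$. We can therefore fix $C_1$ so that
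$$\rho\le\zeta,\qquad|\Delta|,\ |\partial_i\Delta|,\ |\partial_i\partial_j\Delta|\le\zeta.\tag{9}$$

**Step 5: parts 2–4.** On $[0,L]$, the quadratic $\zeta s(2L+2-s)$ has first derivative at least $2\zeta$ and second derivative $-2\zeta$. Its value lies in $[0,s/m^2]$. With (8) and (9), this gives part 2 and the upper bound in part 4. By (7) and (9),
$$\Phi(1,1)\ge1-h(1)-\zeta\ge1-9/m^2.$$
Finally, $\Phi_0'\ge e^{-s}-\rho+2\zeta>0$ and $\Phi_0''\le-e^{-s}+\rho-2\zeta<0$. Also $\Phi_0(0)=0$ and $\Phi_0(1)\le1-1/e+\rho+1/m^2$. This gives part 3. ∎

### B.2 Proof of Lemma 3.2

Write $\sigma=s/L=|S|/(kL)\in[0,1]$. Expand $\Gamma$ in the variable $b$ around $b=\sigma$. By Lemma 3.1(1), the terms of order below $2N$ vanish, so
$$\Gamma(L\sigma,b)=\sum_{a=2N}^rc_a(\sigma)(b-\sigma)^a,\qquad c_a(\sigma)=\frac{(\partial_b^a\Gamma)(L\sigma,\sigma)}{a!}.$$
The polynomial $c_a$ has degree at most $r-a$. Theorem 2.1 and $|\Gamma|\le4$ give $|c_a|\le4(2r^2)^a$ on $[0,1]$.

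Let $\omega_O=k^{-1/2}(\mathbf 1_O-\mathbf 1_G/L)\in\mathbb R^G$. Then
$$b-\sigma=\sqrt L\,\big\langle\omega_O,\ \mathbf 1_S/\sqrt{kL}\big\rangle.$$
In the space $\bigoplus_{a=2N}^r(\mathbb R^G)^{\otimes a}$, define
$$\varphi(S)=\bigoplus_a\frac{c_a(\sigma)}{4(2r^2)^a}\Big(\frac{\mathbf 1_S}{\sqrt{kL}}\Big)^{\otimes a},\qquad\theta_O=\bigoplus_a4\big(2r^2\sqrt L\big)^a\,\omega_O^{\otimes a}.$$
Part 1 follows from the expansion. Each of the at most $r$ blocks of $\varphi(S)$ has norm at most $1$ and vanishes at $\emptyset$. Each coordinate is a polynomial in $\mathbf 1_S$ of degree at most $(r-a)+a=r$, and replacing $x_e^2$ by $x_e$ does not raise the degree. This proves part 2.

For part 3, let $O'$ be an independent copy of $O$. Then
$$X:=\langle\omega_O,\omega_{O'}\rangle=\frac1k\sum_{i=1}^k\big(\mathbf 1[o_i=o_i']-1/L\big).$$
Hoeffding's inequality gives $\Pr[|X|\ge t]\le2e^{-2kt^2}$. Integrating, we get $\mathbb EX^{2a}\le2\,a!/(2k)^a\le(r/k)^a$ for $1\le a\le r$.

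The operator norm of $\mathbb E[\theta_O\theta_O^\top]$ is at most its Frobenius norm. By Minkowski's inequality, the Frobenius norm is
$$\big(\mathbb E\langle\theta_O,\theta_{O'}\rangle^2\big)^{1/2}\le16\sum_{a=2N}^r(4r^4L)^a\big(\mathbb EX^{2a}\big)^{1/2}\le16\sum_{a=2N}^r\big(4r^4L\sqrt{r/k}\big)^a.$$
By (1), $r\ge100$ and $d\ge r^{32}$,
$$4r^4L\sqrt{r/k}\le4\sqrt2\,r^{7.5}d^{-1/2}\le r^8d^{-1/2}\le d^{-1/4}.$$
So the operator norm is at most $32\,d^{-N/2}$. ∎

### B.3 Proof of Lemma 3.3

For a fixed $S$, the variable $d^{-5}\langle Z,\varphi(S)\rangle$ is a centered Gaussian with standard deviation at most $d^{-5}\sqrt r\le d^{-4}$. A union bound gives
$$\Pr[\mathcal E^c]\le2^{d+1}e^{-d^2/2}\le e^{-d}.$$

On $\mathcal E$ we have $|g(S)-\Phi(s,b)|\le d^{-3}$ for all $S\subseteq G$. Adding an element of $G$ moves $(s,b)$ by $(1/k,0)$ or by $(1/k,1/k)$. Integrate Lemma 3.1(2) over the corresponding segments and parallelograms, which lie in the rectangle. This shows that the first differences of $S\mapsto\Phi(s,b)$ are at least $\zeta/k$, and its mixed second differences are at most $-\zeta/k^2$.

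By (1), $\zeta\ge1/(4r^4)\ge4/d$, so $\zeta/k^2\ge4d^{-3}$. The perturbation changes a first difference by at most $2d^{-3}$ and a second difference by at most $4d^{-3}$. Hence $g$ is monotone and submodular.

The degree bound and $g(\emptyset)=0$ follow from (2), Lemma 3.1 and Lemma 3.2(2). Lemma 3.1(4) gives $g(O)\ge1-9/m^2-d^{-3}\ge1-10/m^2$. For $x\in\mathcal K_0$ we have $\mathbb E_{S\sim x}|S\cap G|/k\le1$. So the same part gives $F(x)\le1+2/m^2+d^{-3}\le2$. ∎

### B.4 Proof of Lemma 3.4

If the algorithm is defined only on valid rewards, extend it arbitrarily to all answers, keeping the query bound and the condition $x\in\mathcal K_0$. The term $\Phi_0$ in (2) is known. So each linear query is one linear measurement of $\theta_O+d^{-5}Z$.

Let $W(O,x)=\mathbb E_{S\sim x}\Phi(s,b)$, where $S$ is restricted to $G$. By the proof of Lemma 3.3, $0\le W\le2$ for $x\in\mathcal K_0$, and $F(x)\le W(O,x)+d^{-3}$ on $\mathcal E$.

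Consider the reference experiment in which the measured vector is $d^{-5}Z$. There the output $x$ is independent of $O$. Jensen's inequality and Lemma 3.1(3) give $\mathbb E_{S\sim x}\Phi_0(s)\le\Phi_0(1)$. Lemma 3.2 gives $\mathbb E_O|\langle\theta_O,\varphi(S)\rangle|\le(32r\,d^{-N/2})^{1/2}$ for every $S$. Hence
$$\mathbb E_{\rm ref}\,W(O,x)\le1-1/e+2/m^2+(32r\,d^{-N/2})^{1/2}.$$

Apply Lemma 2.3 with $\lambda=32d^{-N/2}$, $\nu=d^{-5}$ and $Q\le d^{N/4}$. The laws of $(O,x)$ in the true and reference experiments are within total variation distance $3d^{5-N/8}$. Conditioning the true experiment on $\mathcal E$ changes its law by at most $e^{-d}$ in total variation. Therefore
$$\mathbb E[F(x)\mid\mathcal E]\le1-\frac1e+\frac2{m^2}+(32r\,d^{-N/2})^{1/2}+6d^{5-N/8}+2e^{-d}+d^{-3}.$$
Since $N\ge200$ and $d\ge m^{32}$, the last four terms sum to less than $1/m^2$. ∎

### B.5 Proof of Theorem 3.5

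Let $T'=\min\{T,\lfloor d^{N/4}\rfloor\}$. Draw $(O,Z)$ conditioned on $\mathcal E$. Set $f_t=F/2$ for $t\le T'$, and $f_t=0$ afterwards. By Lemma 3.3, all these rewards belong to $\mathcal F_r$.

For $t\le T'$, the action $y_t$ is the output of an algorithm that has made $t-1$ linear queries. Compare with $\mathbf 1_O\in\mathcal K_0$. By Lemmas 3.3 and 3.4, the regret averaged over $(O,Z)$ is at least
$$\frac{T'}2\Big[\alpha\Big(1-\frac{10}{m^2}\Big)-\Big(1-\frac1e+\frac3{m^2}\Big)\Big]\ge\frac{T'}2\Big(\varepsilon-\frac{13}{m^2}\Big)\ge\frac{\varepsilon T'}4.\tag{10}$$
So some fixed $(O,Z)$ gives at least this regret. By (1), $\lfloor d^{N/4}\rfloor\ge d^{N/8}\ge d^{\,cr\sqrt\varepsilon}$ with $c=1/(112C_2)$. ∎

## Appendix C. Missing Proofs in Section 4

### C.1 Proof of Lemma 4.2

A DR-submodular function is concave along nonnegative directions, so (A1) holds for any $V$. For (A2), let $x\vee v$ be the coordinatewise maximum. Then $x+\tau v\ge(1-\tau)x+\tau(x\vee v)$. Monotonicity and concavity along $(x\vee v)-x$ give
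$$f(x+\tau v)\ge(1-\tau)f(x)+\tau f(x\vee v)\ge(1-\tau)f(x)+\tau f(v).$$

To construct $V$, let $u_i=\max_{x\in\mathcal K}x_i$. Averaging one maximizer for each coordinate gives a point $\bar x\in\mathcal K$ with $\bar x\ge u/d$. Cut $\prod_i[0,u_i]$ into at most $\lceil d/\gamma\rceil^d$ boxes whose $i$-th side is at most $\gamma u_i/d$. For each box that meets $\mathcal K$, choose a point $y'\in\mathcal K$ in it and put $v=(1-\gamma)y'+\gamma\bar x$ into $V$.

If $y\in\mathcal K$ lies in that box, then
$$v\ge(1-\gamma)(y-\gamma u/d)+\gamma u/d\ge(1-\gamma)y.$$
Hence $f(v)\ge f((1-\gamma)y)\ge(1-\gamma)f(y)$. ∎

### C.2 Proof of Lemma 4.3

Let $H$ have degree at most $r$, and let $\|\cdot\|$ be the maximum norm on $[0,1]$. Theorem 2.1 and $(2i)!\ge(2i/e)^{2i}$ give
$$\frac{|H^{(i)}(0)|}{i!}\,\delta^i\le\Big(\frac{er\sqrt\delta}i\Big)^{2i}\|H\|.$$
Put $\mu=3r\sqrt\delta/q$. By (3), $\mu\le1/2$ and $\mu^{2q}\le\delta\gamma$. Summing over $i>q$,
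$$|\Lambda(H)-(H(\delta)-H(0))|\le\sum_{i>q}\mu^{2i}\|H\|\le\delta\gamma\|H\|.\tag{11}$$

For part 1, apply (11) to $H-H(0)$. By monotonicity and concavity, its norm is $H(1)-H(0)\le(H(\delta)-H(0))/\delta$.

For part 2, note that (11) gives $|\Lambda(H)|\le3\|H\|$. Consider the convex hull of the functionals $H\mapsto\pm H(z)$, $z\in[0,1]$, on the finite-dimensional space of polynomials of degree at most $r$. This hull is compact. If it did not contain $\Lambda/3$, separation would give an $H$ with $\Lambda(H)/3>\|H\|$. So $\Lambda/3$ is a finite convex combination of signed evaluations, which defines $(z,\xi)$. ∎

### C.3 Proof of Lemma 4.4

Fix $v^*\in V$ and write
$$W=\sum_tf_t(v^*),\qquad U_j=\mathbb E\sum_tf_t(x_t^j),\qquad\mathrm{ALG}=\mathbb E\sum_tf_t(y_t)=\mathbb E\sum_tY_t.$$
Let $\delta_j=\delta\tau_j$.

**The estimator.** Define
$$p_t^j(v)=\Lambda\big(z\mapsto f_t(x_t^{j-1}+z\tau_jv)\big).$$
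The $i$-th derivative at $z=0$ is a homogeneous polynomial of degree $i$ in $v$. So $p_t^j$ has degree at most $q$. By (A1) and Lemma 4.3(1), for $v\in V$,
$$(1-\gamma)D_t^j(v)\le p_t^j(v)\le(1+\gamma)D_t^j(v),\qquad D_t^j(v):=f_t(x_t^{j-1}+\delta_jv)-f_t(x_t^{j-1}).\tag{12}$$
Condition on the past and on $v_t^1,\dots,v_t^J$. Lemma 4.3(2) and Lemma 2.5 give
$$\mathbb E\,\hat p_t^{\,j}(v)=\sum_lw_l(v)\,p_t^j(a_l)=p_t^j(v).$$
We also have $\|\hat p_t^{\,j}\|_\infty\le BY_t$ and $\eta B\le1$.

**One step.** The function $p_t^j$ depends only on $f_t$ and $v_t^1,\dots,v_t^{j-1}$. Given the past, $v_t^j\sim\pi_t^j$ is independent of these. Hence $\mathbb E\langle\pi_t^j,\hat p_t^{\,j}\rangle=\mathbb E\,p_t^j(v_t^j)$. Lemma 2.4 and $Y_t^2\le Y_t$ now give
$$\mathbb E\sum_tp_t^j(v_t^j)\ge\mathbb E\sum_tp_t^j(v^*)-R_1,\qquad R_1=\frac{\log|V|}\eta+\eta B^2\,\mathrm{ALG}.$$
Since $x_t^{j-1}\in(1-\tau_j)\mathcal K\subseteq(1-\delta_j)\mathcal K$, condition (A2) applies with $\tau=\delta_j$. With (12), we obtain
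$$(1+\gamma)(U_j-U_{j-1})\ge(1-\gamma)\,\delta_j\,(W-U_{j-1})-R_1.$$
Put $\beta=(1-\gamma)/(1+\gamma)\ge1-2\gamma$. Then $W-U_j\le(1-\beta\delta_j)(W-U_{j-1})+R_1$. As $U_0=0$, induction gives
$$W-U_J\le W\prod_{j=1}^J(1-\beta\delta_j)+JR_1.\tag{13}$$

**The product.** We claim that
$$\prod_{j=1}^J(1-\delta_j)\le1/e-1.1\varepsilon+\gamma.\tag{14}$$
If $\delta=1$, the product is $0$, and $1.1\varepsilon\le1.1/3<1/e$.

Otherwise $\delta=20\varepsilon<1$. The infinite sequence $(\delta_j)$ has $\sum_j\delta_j=1$ and $\sum_j\delta_j^2=\delta/(2-\delta)\ge\delta/2$. Using $\log(1-x)\le-x-x^2/2$,
$$\prod_{j\ge1}(1-\delta_j)\le e^{-1-\delta/4}\le\frac{1-\delta/5}e\le\frac1e-1.1\varepsilon.$$
Dropping the factors with $j>J$ raises the product by at most $\sum_{j>J}\delta_j=(1-\delta)^J\le\gamma$. This proves (14).

**Conclusion.** Replacing each $\delta_j$ by $\beta\delta_j$ raises the product in (14) by at most $(1-\beta)\sum_j\delta_j\le2\gamma$. Note that $1-1/e+1.1\varepsilon=\alpha+10\gamma\le1$. So (13) gives $U_J\ge(\alpha+7\gamma)W-JR_1$.

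The learner plays $x_t^J$ with probability $1-\gamma$, and all rewards are nonnegative. Also $JR_1=R_0+\gamma\,\mathrm{ALG}$ by the choice of $\eta$. Hence
$$\mathrm{ALG}\ge(1-\gamma)U_J\ge(\alpha+6\gamma)W-R_0-\gamma\,\mathrm{ALG}.$$
Rearranging gives $\mathrm{ALG}\ge(\alpha+5\gamma)W-R_0$. ∎

### C.4 Proofs of Theorem 4.5 and Corollary 4.6

**Proof of Theorem 4.5.** Lemmas 4.2 and 4.4 give
$$\mathbb E\sum_tf_t(y_t)\ge(\alpha+4\gamma)\max_{y\in\mathcal K}\sum_tf_t(y)-R_0.\tag{15}$$
Here $J$ and $1/\gamma$ are $\varepsilon^{-O(1)}$, while $M\le(d+1)^q$ and $\log|V|\le d\log\lceil d/\gamma\rceil$. So $R_0\le\varepsilon^{-O(1)}d^{O(q)}$. The theorem follows from $q=O(r\sqrt\varepsilon+\log(1/\varepsilon))$. ∎

**Proof of Corollary 4.6.** Let $\varepsilon=r^{-2-\kappa}$ and $q_0=\max\{27,\lceil6/\kappa\rceil\}$. Then $3r\sqrt\delta/q_0\le r^{-\kappa/2}/2$. Since $\delta\gamma\ge3\varepsilon^2/100\ge3r^{-6}/100$,
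$$(3r\sqrt\delta/q_0)^{2q_0}\le4^{-27}r^{-6}\le\delta\gamma.$$
So $q_0$ satisfies (3), and $q\le q_0$. As $1/\varepsilon\le d^3$, we get $R_0\le d^{O(1/\kappa)}$.

For the second claim, suppose such a bound holds. Fix a large $r$, take $T=\lfloor d^{\,cr\sqrt\varepsilon}\rfloor$ in Theorem 3.5, and let $d\to\infty$. This forces $p\ge\beta cr\sqrt\varepsilon=\beta c\sqrt C\log r$, which fails for large $r$. ∎

## Appendix D. Missing Proofs in Section 5

### D.1 Proof of Lemma 5.1

The extension is a polynomial, vanishes at $0$, and takes values in $[0,1]$ on $\mathcal K$. Conditions (A1) and (A2) are preserved by sums. So consider a single term $g$, and ignore the slots outside its set $I$.

Fix $\tau$, $x\in(1-\tau)\mathcal K$ and $v\in V$. After renumbering, $v$ puts distinct elements $o_1,\dots,o_p$ into slots $1,\dots,p$. Write $g(o\mid S)=g(S\cup\{o\})-g(S)$. By monotonicity and submodularity, this is nonnegative and nonincreasing in $S$.

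**Degree.** Expand $g$ in the variables $1-\mathbf 1[e\in S]$. This writes it as a linear combination of indicators $\mathbf 1[S\cap D=\emptyset]$ with $|D|\le r$. At the point $x+z\tau v$, the expectation of such an indicator is
$$\prod_{i\in I}\Big(1-\sum_{e\in D\cap A_i}(x_{i,e}+z\tau v_{i,e})\Big).$$
No element is used twice by $v$, so at most $|D|\le r$ factors depend on $z$.

**Monotonicity and concavity.** For $w\in[0,\tau]^p$, let $\psi(w)$ be the extension at the point obtained from $x$ by adding $w_i$ to coordinate $(i,o_i)$. It is affine in each $w_i$. Let $S^w_{-i}$ be the random set of elements in the slots other than $i$, and define $S^w_{-ij}$ similarly. Then
$$\partial_i\psi=\mathbb E\,g(o_i\mid S^w_{-i})\ge0,$$
$$\partial_i\partial_j\psi=\mathbb E\big[g(o_i\mid S^w_{-ij}\cup\{o_j\})-g(o_i\mid S^w_{-ij})\big]\le0\qquad(i\ne j).$$
With the degree bound, this proves (A1).

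**Condition (A2).** Let $S$ be the random set drawn from $x$. Each slot is empty with probability at least $\tau$. So the sample for $w$ can be obtained from the sample for $x$ by filling an empty slot $i$ with $o_i$, with a suitable probability.

Raise $w_1,\dots,w_p$ from $0$ to $\tau$ in order. While $w_i$ is raised, this coupling gives $S^w_{-i}\subseteq S\cup\{o_1,\dots,o_{i-1}\}$. Therefore
$$\begin{aligned}f(x+\tau v)-f(x)&\ge\tau\sum_{i=1}^p\mathbb E\,g(o_i\mid S\cup\{o_1,\dots,o_{i-1}\})\\&=\tau\,\mathbb E\big[g(S\cup\{o_1,\dots,o_p\})-g(S)\big]\ \ge\ \tau\,(f(v)-f(x)).\end{aligned}$$

**Regret.** Run Algorithm 1 on the extensions. When it chooses $y_t$, play the random action drawn from $y_t$ and return its reward as $Y_t$. This feedback satisfies the hypothesis of Lemma 4.4. The dimension is at most $n^2$ and $|V|\le(n+1)^n$. So Lemma 4.4 gives regret at most $R_0\le n^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$ against every action in $V$, that is, every action without a repeated element.

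These actions are the comparators in the definition of $\mathcal R_\alpha(T)$ for a slot bandit. In both applications below they include an optimal action of the original problem. ∎

### D.2 Proofs of Corollaries 5.2–5.4

For the lower bounds, use the function $g$ of (2) with $d=n-1$, and add one dummy element. Every action below corresponds to a set $S$ with $|S\cap G|\le k$, so $\mathbf 1_{S\cap[d]}\in\mathcal K_0$. Every observation is a linear query. Since $n-1\ge\sqrt n$, replacing $d$ by $n$ in the bound costs at most a factor $2$ in $c$.

**Proof of Corollary 5.2.** We may assume that no capacity exceeds the size of its part. Give each part as many slots as its capacity. Every slot action yields a feasible set, and every feasible set comes from a point of $V$. Lemma 5.1 gives the upper bound.

For the lower bound, use the reward $g/2$ with either of two constraints. The first is $|S|\le k$. The second has unit capacities on $G_1,\dots,G_k$ and on one further part containing the unused elements. The set $O$ is feasible in both, so the calculation (10) applies unchanged. ∎

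**Proof of Corollary 5.3.** Use one slot per position, and let an empty slot stand for the dummy element. The term $g_i$ depends on the first $i$ slots. Replacing every occurrence of an element after its first by the dummy does not change any reward. So $V$ contains an optimal list, and Lemma 5.1 gives the upper bound.

For the lower bound, take $g_k=g/2$ and $g_i=0$ for $i\ne k$. The first $k$ entries of a list form a set of size at most $k$, and some list begins with $O$. So (10) applies. ∎

**Proof of Corollary 5.4.** Suppose an algorithm achieves ratio $\alpha$ under the constraint $|S|\le k$. By Lemma 3.3, its expected value given $\mathcal E$ is at least $\alpha(1-10/m^2)$. As in (10), this exceeds $1-1/e+3/m^2$. By Lemma 3.4, the algorithm needs more than $d^{N/4}=n^{\Omega(r\sqrt\varepsilon)}$ queries.

For the upper bound, let $g$ now be the input function. Delete the loops of the matroid and query $\mu=\max_eg(\{e\})$. We may assume that at least two elements remain and that $\mu>0$. Then $g/(n\mu)$ takes values in $[0,1]$ on all sets, and its optimum over the matroid is at least $1/n$.

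Run Algorithm 1 on the matroid polytope, with every $f_t$ equal to the multi-linear extension of $g/(n\mu)$. Obtain $Y_t$ from one query at a set $S\sim y_t$. After $T=\lceil nR_0/(4\gamma)\rceil$ rounds, (15) shows that a uniformly chosen play $y_t$ has expected value at least $\alpha$ times the optimum.

Finally, apply randomized swap rounding (Chekuri et al., 2010). It turns a point of the matroid polytope into a random independent set, without value queries. For every submodular function, the expected value of this set is at least the multi-linear extension at that point. The total number of queries is at most $n+T=n^{O(r\sqrt\varepsilon+\log(1/\varepsilon))}$. ∎
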